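\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Qa}{Q^{\mathrm{aut}}}

\title{How Many Spare Rebalancers? A Heavy-Traffic Product Law\\ for Vehicles and Drivers in Mobility-on-Demand Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-way car sharing in which hired drivers move empty vehicles and travel back by chauffeuring customers. In the fluid model, two linear programs give the smallest fleet and the smallest crew, and the two requirements do not compete. We determine what capacity beyond these minima achieves under random demand. The network is fixed, customers arrive in Poisson streams with known rates proportional to $N$ and wait for service, travel times are deterministic, and a vehicle carries at most one driver. Both linear programs are assumed to have unique nondegenerate solutions. With $x$ spare vehicles and $y$ spare drivers, where $1\le y\ll\min(x,\sqrt N)$, the least mean waiting time over all real-time policies is
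\[
\frac1y\Big(c_1\ln\big(1+c_2e^{-c_3xy/N}\big)+o(1)\Big),
\]
with explicit positive constants. In this regime spare vehicles and spare drivers are substitutes, and they interact through their product. A spare crew that does not grow with $N$ meets any fixed waiting-time target. For small targets the formula locates the minimum crew in an interval of length $1+o(1)$. We also find the exact asymptotic optimum when $1\le x\ll\min(y,\sqrt N)$. There it equals that of an autonomous fleet of the same size.
\end{abstract}

\section{Introduction}

This paper concerns the size of the crew in a mobility-on-demand (MOD) system whose vehicles cannot drive themselves. Customers take one-way trips between stations, and hired drivers bring the vehicles back to where they are needed. The drivers must then return as well, which they do by driving customers who accept a taxi service. Smith, Pavone, Schwager, Frazzoli and Rus~\cite{SPSFR} introduced this system and solved its fluid model. They showed that two decoupled flow problems minimize the number of vehicles and the number of drivers simultaneously. They left the stochastic queueing model open, and they suggested comparing the system with the autonomous fleets of~\cite{PSFR}. Nobody waits in a fluid equilibrium, so the fluid model cannot say how many drivers a given quality of service requires.

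We make three contributions. All of them assume a fixed network, Poisson demand of scale $N$, deterministic travel times, at most one driver per vehicle, and unique nondegenerate fluid solutions. Let $x\ge1$ and $y\ge1$ be the numbers of vehicles and drivers in excess of the fluid minima.

First, for $y\ll\min(x,\sqrt N)$ we compute the optimal mean waiting time up to an error $o(1/y)$. The lower bound holds for every nonanticipating policy, and an explicit policy attains it. The formula shows that the alignment of objectives found in~\cite{SPSFR} does not survive randomness. The waiting time is of order $1/y$ when $xy=O(N)$, and it is $o(1/y)$ exactly when $xy/N\to\infty$. The reason is that a vehicle parked at the right station stores driver time for later use.

Second, we derive a staffing rule. Fix a small target $\bar t$ for the mean waiting time and let $N\to\infty$. If $1\ll x\ll N$, the necessary spare crew is of order $1/\bar t$. If $x$ is a fixed positive multiple of $N$, it is of order $\ln(1/\bar t)$.

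Third, we compare human and autonomous rebalancing. When $x\ll\min(y,\sqrt N)$, the two systems have the same optimal waiting time to leading order. When $y\ll\min(x,\sqrt N)$ and $xy=O(N)$, the autonomous system is better by an unbounded factor.

The closest earlier work is by Zhang and Pavone~\cite{ZP}. They model the system as two coupled Jackson networks with lost customers, size it numerically, and propose a feedback policy for waiting customers. Our policy borrows their device of giving each driver a vehicle, although our lower bound does not assume it. For systems with lost customers and no separate crew, there are fluid-scale optimality results~\cite{BDLY}, guarantees for static policies~\cite{BFL,ES}, and fleet-sizing bounds~\cite{BWLG}. Alwan, Ata and Zhou~\cite{AAZ} formally derive and solve a Brownian control problem for ride hailing with a single travel-time node. Alwan and Ata~\cite{AA} prove a diffusion limit for an uncontrolled network with several such nodes. They note that the state does not collapse to one dimension on their $\sqrt N$ scale. We are not aware of an earlier formula for the optimal waiting time in a system with rebalancing drivers.

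Our methods draw on heavy-traffic control. Workloads built from dual prices appear in~\cite{HL}, and discrete review with safety stocks in~\cite{H}. Bounded $y$ corresponds to the nondegenerate slowdown regime, studied for parallel servers in~\cite{AG}. The one-dimensional problem that we reach is of the make-to-stock type~\cite{W}; see~\cite{RRW} for related models in inventory routing. The additional difficulty here is that order $N$ vehicles and drivers are on the road, while we may not waste the time of even one driver. For the lower bound we remove the influence of the traveling vehicles with a low-pass filter. For the upper bound we put almost all of them on a timetable whose clock can be stopped.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs the policy. Section~\ref{sec:size} derives the sizing results, and Section~\ref{sec:conc} concludes.

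\begin{table}[ht]
\centering\small
\caption{Principal notation}
\begin{tabular}{c|l}
 & Definition\\\hline
$c_k,\ v_i,\ r_i$ & waiting customers of class $k$; idle vehicles and drivers at station $i$\\
$N\lambda_k,\ N\Lambda$ & arrival rate of class $k$; total arrival rate\\
$T_{ij},\ f_{ij}$ & travel time; fraction of customers who accept a driver\\
$NV_0,\ NR_0$ & fluid minima for the fleet and the crew\\
$x,\ y$ & spare vehicles $V-NV_0$; spare drivers $R-NR_0$\\
$u_k,\ w_k$ & marginal vehicle time and driver time of a customer\\
$\Delta$ & driver time that one parked vehicle can store
\end{tabular}
\end{table}

\section{Modeling the Stochastic System}\label{sec:model}

We use a discrete version of the model in~\cite{SPSFR}, with no cap on the rate of departures from a station. Throughout, $|\cdot|$ is the $\ell^1$ norm and $z^\pm=\max(\pm z,0)$.

\textbf{Customers:} There are $n\ge2$ stations, and a trip from $i$ to $j\ne i$ takes time $T_{ij}>0$. Customers for this trip arrive at rate $N\lambda_{ij}$, and a fraction $f_{ij}\in[0,1]$ of them are \emph{willing} to be driven. A class $k$ specifies an origin, a destination, and whether the customer is willing. Its arrivals form a Poisson process $A_k$ of rate $N\lambda_k$. These processes are independent, and classes of rate zero are discarded. We put $\Lambda=\sum_k\lambda_k$ and $\tilde A(t)=A(t)-N\lambda t$, where $\lambda=(\lambda_k)$. Customers wait until they are served.

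\textbf{Trips and policies:} There are $V$ vehicles and $R$ drivers. A \emph{self-drive} trip uses a vehicle and a customer. A \emph{taxi} trip uses a vehicle, a driver and a willing customer. An \emph{empty} trip uses a vehicle and a driver. A trip type $e$ specifies the mode, the endpoints and the customer class, if any. Its duration is $T_e$.

Let $S=(c,v,r)$ list the waiting customers, idle vehicles and idle drivers. A trip of type $e$ removes a vector $G_e^-$ from $S$ when it starts. When it ends, it adds a vector $G_e^+$ consisting of its vehicle and its driver, if any. Put $G_e=G_e^+-G_e^-$. If $X_e(t)$ counts the trips started in $[0,t]$, then
\begin{equation}\label{eq:dyn}
S(t)=S^0+A(t)+\sum_e\big(G_e^+X_e(t-T_e)-G_e^-X_e(t)\big).
\end{equation}
Here $A$ is padded with zeros, and $A$ and $X$ vanish at negative times. The initial state $S^0$ contains no customers, and the operator chooses where the vehicles and drivers start.

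A \emph{policy} is a nonanticipating, possibly randomized, choice of right-continuous counting processes $X_e$ that keeps $S\ge0$. It may use the arrival rates, and it may keep customers waiting on purpose. Its cost is
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E|c(s)|\,ds .
\]
Let $Q(V,R)$ be the infimum of this cost. In accordance with Little's law, we call $Q(V,R)/(N\Lambda)$ the optimal mean waiting time.

In the \emph{autonomous} system the state is $S=(c,v)$, there is one trip type for each class, and empty trips need no driver. Its optimal cost $\Qa(V)$ is at most $Q(V,R)$. Both costs are nonincreasing in the resources.

\textbf{Fluid benchmark:} Let $D_i=\sum_j(\lambda_{ji}-\lambda_{ij})$. The programs of~\cite{SPSFR} are
\begin{align*}
&\min\ \sum T_{ij}\alpha_{ij}\quad\text{subject to}\quad \sum_j(\alpha_{ij}-\alpha_{ji})=D_i,\quad \alpha_{ij}\ge0,\\
&\min\ \sum T_{ij}\beta_{ij}\quad\text{subject to}\quad \sum_j(\beta_{ij}-\beta_{ji})=-D_i,\quad 0\le\beta_{ij}\le f_{ij}\lambda_{ij}.
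\end{align*}

\begin{assumption}[Nondegeneracy]\label{as}
The programs have unique optimal solutions $\alpha$ and $\beta$. With directions ignored, the arc sets $\{\alpha_{ij}>0\}$ and $\{0<\beta_{ij}<f_{ij}\lambda_{ij}\}$ are spanning trees.
\end{assumption}

We make this assumption throughout, and refer to the two trees as the $\alpha$-tree and the $\beta$-tree.

\begin{remark}[Genericity]
Suppose $f\equiv1$ and all $\lambda_{ij}>0$, as in the experiments of~\cite{SPSFR}. Both programs are then feasible, and the assumption holds for $(\lambda,T)$ outside finitely many hyperplanes. Indeed, nonuniqueness requires a signed cycle of zero cost. A unique optimum is a vertex, so its arcs strictly between their bounds form a forest. If that forest does not connect all stations, every arc across some cut is at a bound. Flow balance across the cut then gives a relation among the $\lambda_{ij}$ with coefficients in $\{0,\pm1\}$. The relation is nontrivial; for $\beta$, this is because two opposite arcs cannot both be saturated at an optimum.
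\end{remark}

Put $V_0=\sum T_{ij}(\lambda_{ij}+\alpha_{ij})$ and $R_0=\sum T_{ij}(\alpha_{ij}+\beta_{ij})$. Our problem is to determine $Q(V,R)$ in terms of
\[
x=V-NV_0,\qquad y=R-NR_0 .
\]

\section{Prices and the Optimal Waiting Time}\label{sec:main}

We first extract from the fluid programs the constants that appear in the answer. We then state the main theorem and prepare its proof.

\subsection{Prices}

A linear program with a finite optimum has a strictly complementary pair of optimal solutions~\cite{GT}. Hence there are potentials $\phi$ and $\psi$ with the following properties.
\begin{itemize}
\item $T_{ij}+\phi_j-\phi_i$ is zero if $\alpha_{ij}>0$ and positive otherwise.
\item When $f_{ij}\lambda_{ij}>0$, the quantity $T_{ij}+\psi_j-\psi_i$ is positive if $\beta_{ij}=0$, zero on the $\beta$-tree, and negative if $\beta_{ij}=f_{ij}\lambda_{ij}$.
\end{itemize}
The trees determine these potentials up to additive constants. Let $a=\phi-\psi$, normalized so that $\min_i a_i=0$, and let $\Delta=\max_i a_i$. For a class $k$ from $i$ to $j$, define
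\[
u_k=T_{ij}+\phi_j-\phi_i\ge0,\qquad
w_k=a_j-a_i-\mathbf 1\{k\text{ willing}\}\,(T_{ij}+\psi_j-\psi_i)^- .
\]
Finally, put
\[
u_+=\max_k u_k,\quad w_+=\max_k w_k,\quad w_-=-\min_k w_k,\quad
\sigma_u^2=\sum_k\lambda_ku_k^2,\quad \sigma_w^2=\sum_k\lambda_kw_k^2 .
\]

The fluid solution gives each trip type a rate $\mu_e$. Empty trips have rates $\alpha$, taxi trips have rates $\beta$, and all other customers drive themselves. In the autonomous system the rates are $\alpha$ and $\lambda$. In both systems $\lambda+\sum_e\mu_eG_e=0$. We call $e$ \emph{basic} if $\mu_e>0$.

For the system with drivers, set $\pi=(w,a,\psi)$. Let $\tau_e=T_e$ if $e$ uses a driver, and $\tau_e=0$ otherwise. For the autonomous system, set $\pi=(u,\phi)$ and $\tau_e=T_e$. In either system, the \emph{waste} of a trip is $\rho_e=\tau_e+\pi\cdot G_e$.

\begin{lemma}[Basic trips]\label{lem:basic}
\leavevmode
\begin{enumerate}
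\item In both systems $\rho_e\ge0$, with equality exactly for basic $e$. Moreover, $w\cdot\lambda=R_0$ and $u\cdot\lambda=V_0$.
\item In both systems, the vectors $G_e$ with $e$ basic are linearly independent.
\item The basic trips with a driver form a strongly connected graph on all stations. So do the basic self-drive trips.
\item The numbers $u_+,w_+,w_-,\Delta$ are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
An empty trip has waste $T_{ij}+\phi_j-\phi_i$. For a willing class, the taxi trip has waste $(T_{ij}+\psi_j-\psi_i)^+$ and the self-drive trip has waste $(T_{ij}+\psi_j-\psi_i)^-$. Trips of unwilling customers and autonomous customer trips have waste zero. This proves the first assertion. Expanding $\sum\mu_e\rho_e=0$ gives the two identities.

Next, suppose $\sum z_eG_e=0$ with $z$ supported on basic trips. The customer coordinates show that the coefficients of the trips serving each class sum to zero. In particular, taxi coefficients vanish off the $\beta$-tree. The vehicle coordinates now show that the empty coefficients form a circulation on the $\alpha$-tree, so they vanish. The driver coordinates show in the same way that the taxi coefficients vanish. Hence $z=0$.

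The flows $\alpha+\beta$ and $(\lambda_{ij}-\beta_{ij})$ are nonnegative circulations whose supports contain spanning trees. Their supports are therefore strongly connected.

Finally, $u_+,w_+>0$ by part 1. Since $w_k\le a_j-a_i$, we get $\Delta>0$. By part 3, some basic self-drive trip decreases $a$, and its class has $w_k<0$.
\end{proof}

\subsection{The product law}

\begin{theorem}[Optimal waiting]\label{thm:main}
Under Assumption~\ref{as} there are $\varepsilon_0,C>0$, depending only on $(\lambda,f,T)$, such that the following hold for all $N,V,R$ with $x,y\ge1$.
\begin{enumerate}
\item[(R)] If $\varepsilon:=y/\min(x,\sqrt N)\le\varepsilon_0$, then
\[
\left|\,Q(V,R)-\frac{\sigma_w^2N}{2w_-y}\,
\ln\!\Big(1+\frac{w_-}{w_+}\exp\Big(-\frac{2\Delta\,xy}{\sigma_w^2N}\Big)\Big)\right|
\le C\varepsilon^{1/4}\,\frac Ny .
\]
\item[(V)] If $\varepsilon:=x/\min(y,\sqrt N)\le\varepsilon_0$, then
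\[
\Big(\frac{\sigma_u^2}{2u_+}-C\varepsilon^{1/4}\Big)\frac Nx
\le \Qa(V)\le Q(V,R)\le
\Big(\frac{\sigma_u^2}{2u_+}+C\varepsilon^{1/4}\Big)\frac Nx .
\]
\end{enumerate}
\end{theorem}

The error in (R) is additive. It gives a vanishing relative error when $\varepsilon\to0$ and $xy=O(N)$. The theorem follows from Propositions~\ref{prop:lower} and~\ref{prop:upper} below.

We prove the two cases together. The \emph{scarce units} are the drivers in case (R) and the vehicles in case (V). Put $\delta=\varepsilon^{1/4}$ and
\[
(\gamma,\omega,\sigma,\omega_+,\omega_-,H)=
\begin{cases}
(y,\ w,\ \sigma_w,\ w_+,\ w_-,\ \Delta x)&\text{in case (R)},\\
(x,\ u,\ \sigma_u,\ u_+,\ \delta,\ 0)&\text{in case (V)}.
\end{cases}
\]
There are $N\omega\cdot\lambda+\gamma$ scarce units. Let $m=N/\gamma$ and $m_0=\sigma^2m/2$. The hypothesis implies
\begin{equation}\label{eq:scales}
1\le\gamma\le\delta^8m,\qquad \sqrt N\le\delta^4m .
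\end{equation}
Let $q$ be the main term in the theorem, so that $q=m_0/u_+$ in case (V). In both cases $q\le Cm$, and the permitted error is $C\delta m$. From now on, $C$ and the constants in $O(\cdot)$ depend only on $(\lambda,f,T)$, and $\delta$ is sufficiently small.

\subsection{A one-dimensional problem}

Define
\[
h(z)=\frac{(z-H)^+}{\omega_+}+\frac{z^-}{\omega_-},\qquad
\bar q=\frac{m_0}{\omega_-}\ln\Big(1+\frac{\omega_-}{\omega_+}e^{-H/m_0}\Big),\qquad
\bar z=-\omega_-\bar q .
\]
We have $\bar q=q$ in case (R), and $\bar q\ge q-C\delta m$ in case (V). The Lipschitz constant of $h$ is $\eta=\max(1/\omega_+,1/\omega_-)\le C/\delta$. Since $-\omega_-\le\omega_k\le\omega_+$ for every $k$,
\begin{equation}\label{eq:static}
h(\omega\cdot c+s)\le|c|\qquad\text{for all }c\ge0,\ s\in[0,H].
\end{equation}
Thus $h(z)$ bounds from below the number of customers needed to hold a workload $z$, when parked vehicles can hold any amount in $[0,H]$.

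\begin{lemma}[Test function]\label{lem:test}
There is a $C^1$ function $F\ge0$, zero on $(-\infty,\bar z]$, such that $|F'|\le\eta$, $\operatorname{Lip}(F')\le2\eta/m_0$, and
\[
F-m_0F'\le h-\bar q ,
\]
with equality on $[\bar z,\infty)$.
\end{lemma}

\begin{proof}
The function $\Phi(z)=\int_0^\infty h(z+m_0s)e^{-s}ds$ is convex and $\eta$-Lipschitz. It satisfies $m_0\Phi'=\Phi-h$, so $\operatorname{Lip}(\Phi')\le2\eta/m_0$. For $z\le0$,
\[
\Phi'(z)=e^{(z-H)/m_0}/\omega_+-(1-e^{z/m_0})/\omega_- ,
\]
which vanishes at $\bar z$. Hence $\min\Phi=\Phi(\bar z)=h(\bar z)=\bar q$. Take $F=\Phi-\bar q$ to the right of $\bar z$, and $F=0$ to the left, where $h\ge\bar q$.
\end{proof}

\section{A Lower Bound for Every Policy}\label{sec:lower}

In this section we consider the system with drivers in case (R) and the autonomous system in case (V).

\begin{proposition}[Lower bound]\label{prop:lower}
Every policy has cost at least $q-C\delta m$.
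\end{proposition}

\begin{proof}
Fix a policy. We may assume that its cost is at most $q$. We may also assume $x\le m/\delta$. In case (V) this follows from \eqref{eq:scales}, and in case (R) its failure gives $q\le C\delta m$.

For a process $Z$ on $\mathbb R$ for which $t^{-1}\int_{-t}^t\E|Z|$ is bounded over $t\ge1$, write
\[
\|Z\|=\limsup_{t\to\infty}\frac1t\int_0^t\E|Z(s)|\,ds,\qquad \nabla_sZ=Z-Z(\cdot-s).
\]
This seminorm is invariant under shifts, and the cost is $\|c\|$. For a Schwartz function $\chi$, the reverse Fatou lemma gives
\begin{equation}\label{eq:mink}
\|\chi*Z\|\le\|Z\|\int|\chi|,\qquad
\Big\|\int\chi(s)\nabla_sZ\,ds\Big\|\le\int|\chi(s)|\,\|\nabla_sZ\|\,ds .
\end{equation}
The required domination holds because the time averages of $\E|Z(\cdot-s)|$ grow at most linearly in $|s|$, uniformly over $t\ge1$.

\emph{Step 1: the workload.} For $0\le s\le\max T_e$, let $Y_e^s=\nabla_sX_e-N\mu_es$. For fixed $N$ and $V$ these processes are uniformly bounded, because every trip occupies a vehicle for a positive time. Equation~\eqref{eq:dyn} can be written as
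\begin{equation}\label{eq:bal}
S+\sum_eG_e^+Y_e^{T_e}=\text{const}+A+\sum_eG_eX_e .
\end{equation}
Counting vehicles, and also drivers in case (R), gives
\begin{equation}\label{eq:count}
|v|=x-\sum_eY_e^{T_e},\qquad |r|=y-\sum_eY_e^{\tau_e}.
\end{equation}
Define the workload
\begin{equation}\label{eq:W}
W=\pi\cdot\Big(S+\sum_eG_e^+Y_e^{T_e}\Big)+\sum_e\int_0^{\tau_e}Y_e^s\,ds .
\end{equation}
For $t\ge0$ we have
\[
\int_0^{\tau_e}\nabla_sX_e(t)\,ds=\tau_eX_e(t)-\int_0^t\nabla_{\tau_e}X_e(s)\,ds ,
\]
and $\sum_e\nabla_{\tau_e}X_e$ is the number of busy scarce units. Combining this with \eqref{eq:bal}, we obtain
\begin{equation}\label{eq:Wdyn}
W(t)=W^0+\omega\cdot\tilde A(t)-\gamma t+I(t),\qquad t\ge0 .
\end{equation}
Here $W^0$ is the value of $W$ at negative times, and $I(t)$ is $\sum_e\rho_eX_e(t)$ plus the total idle time of the scarce units in $[0,t]$. The process $I$ is adapted and nondecreasing.

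The difference $W-\omega\cdot c$ is bounded, so $\|W\|<\infty$. It follows that $\limsup\E I(t)/t\le\gamma$. Indeed, suppose $\E I(t)\ge(1+2b)\gamma t$ for some $b>0$ and arbitrarily large $t$. Then $\E W-\E W^0\ge b\gamma t$ throughout $[t,(1+b)t]$, which contradicts $\|W\|<\infty$. Using Lemma~\ref{lem:basic}(1), we conclude that
\begin{equation}\label{eq:slow}
\|Y_e^s\|\le C\gamma\quad(e\text{ nonbasic}),\qquad
\|\nabla_sW\|\le\sigma\sqrt{N|s|}+2\gamma|s|\quad(s\in\mathbb R).
\end{equation}

\emph{Step 2: filtering out the traveling vehicles.} Fix a nonnegative Schwartz function $\kappa_0$ with integral one and compactly supported Fourier transform. For example, normalize the squared modulus of the Fourier transform of a smooth bump function. Fix a Schwartz function $\chi_0$ whose transform equals one on that support. Let $\kappa(t)=\delta^3\kappa_0(\delta^3t)$ and $\chi(t)=\delta^3\chi_0(\delta^3t)$.

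Then $\kappa=\chi*\kappa$ and $\int|\nabla_s\chi|\le C\delta^3|s|$. For $0\le s\le\max T_e$, \eqref{eq:mink} therefore gives
\begin{equation}\label{eq:bern}
\|\kappa*\nabla_sZ\|=\|(\nabla_s\chi)*(\kappa*Z)\|\le C\delta^3\|\kappa*Z\| .
\end{equation}
This is the usual argument for Bernstein's inequality.

Let $\Gamma=\sup_{e,s}\|\kappa*Y_e^s\|$, which is finite. Since $\kappa,v,r\ge0$, equation \eqref{eq:count} gives
\begin{equation}\label{eq:idle}
\|\kappa*v\|\le x+C\Gamma,\qquad\text{and in case (R)}\quad\|\kappa*r\|\le y+C\Gamma .
\end{equation}
Thus $\|\kappa*S\|\le C(m/\delta+\Gamma)$. Applying $\nabla_s$ to \eqref{eq:bal} and using $\lambda+\sum\mu_eG_e=0$ yields
\[
\sum_eG_eY_e^s=\nabla_s\Big(S+\sum_eG_e^+Y_e^{T_e}\Big)-(\nabla_sA-N\lambda s).
\]
The last term has seminorm at most $C\sqrt N$. Convolve this identity with $\kappa$, and solve for the basic coordinates by Lemma~\ref{lem:basic}(2). By \eqref{eq:slow} and \eqref{eq:bern},
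\[
\Gamma\le C\big(\gamma+\sqrt N+\delta^3(m/\delta+\Gamma)\big).
\]
For small $\delta$, this and \eqref{eq:scales} imply $\Gamma\le C\delta^2m$.

\emph{Step 3: workload forces waiting.} By \eqref{eq:mink} and \eqref{eq:slow},
\[
\|W-\kappa*W\|\le C(\delta^{-3/2}\sqrt N+\delta^{-3}\gamma)\le C\delta^2m .
\]
Now convolve \eqref{eq:W} with $\kappa$. The terms containing $Y$ have seminorm at most $C\Gamma$. By \eqref{eq:idle}, the term containing the idle scarce units has seminorm at most $C(\gamma+\Gamma)$. In case (R), the vehicle term satisfies
\[
0\le a\cdot(\kappa*v)\le H+\Delta\sum_e|\kappa*Y_e^{T_e}| .
\]
In both cases, then, $W$ is the sum of $\omega\cdot(\kappa*c)$, a process with values in $[0,H]$, and an error of seminorm at most $C\delta^2m$. By \eqref{eq:static},
\begin{equation}\label{eq:hW}
\|h(W)\|\le\|\kappa*c\|+C\eta\delta^2m\le\|c\|+C\delta m .
\end{equation}

\emph{Step 4: the workload cannot stay small.} We control only first moments of $W$, so we truncate the test function. For $M>0$, put $p=1-e^{-F/M}$ and $F_M=Mp$. Then $F-F_M\ge Mp^2/2$ and $F_M'=(1-p)F'$. By Lemma~\ref{lem:test},
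\[
F_M-m_0F_M'\le h-\bar q+m_0\eta p-\tfrac12Mp^2\le h-\bar q+\frac{(m_0\eta)^2}{2M},
\]
and $\operatorname{Lip}(F_M')\le2\eta/m_0+\eta^2/M$.

Let $g'=F_M$. The function $g$ is Lipschitz and nondecreasing, so increments of $I$ can only increase $g(W)$. If $I$ jumps at an arrival time, we apply the arrival first. Compensate the Poisson jumps in \eqref{eq:Wdyn} and expand $g(z+\omega_k)$ to second order. Since $N\sigma^2/2=\gamma m_0$, this gives
\[
\E g(W(t))-\E g(W^0)\ge-\gamma\int_0^t\E\big[F_M(W)-m_0F_M'(W)+Cm\operatorname{Lip}(F_M')\big]ds .
\]
Because $\|W\|<\infty$, the left side is bounded along some sequence $t\to\infty$. Divide by $\gamma t$, pass to the limit along that sequence, and then let $M\to\infty$. We obtain
\[
\|h(W)\|\ge\bar q-C\eta\ge q-C\delta m .
\]
Together with \eqref{eq:hW}, this proves the proposition.
\end{proof}

\section{Optimal Rebalancing}\label{sec:upper}

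We now work with human drivers in both cases.

\begin{proposition}[Upper bound]\label{prop:upper}
There is a policy of cost at most $q+C\delta m$.
\end{proposition}

The policy has three components. A timetable serves almost all of the mean demand. A small flexible pool corrects the fluctuations once per review period. In case (R), the remaining vehicles form a reserve, which customers move between two stations. We construct these components, check feasibility, and then compute the cost.

\subsection{Tours}

Choose a station with $a_i=0$, called the \emph{depot}, and a station with $a_i=\Delta$, called the \emph{lot}. A \emph{tour} is a closed walk from the depot made of basic trips, either all with a driver or all without one. We identify a walk $p$ with its vector of trip counts. We write $T_p$ for its duration and $Jp$ for the vector of customers it serves, so that $J$ is linear.

\begin{lemma}[Tour decomposition]\label{lem:tours}
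There are a finite set $\cP$ of tours and rates $\nu_p>0$ such that $\sum_p\nu_pp=\mu$ and the vectors $Jp$ span the space of customer vectors.
\end{lemma}

\begin{proof}
Consider either graph in Lemma~\ref{lem:basic}(3), and let $\mu'$ be the restriction of $\mu$ to it. This is a positive circulation. Let $p_0$ be a tour using every arc. By Euler's theorem, $p_0+lo$ is a tour for every simple directed cycle $o$ and every integer $l\ge0$.

For small $s>0$, the circulation $\mu'-2sp_0-s\sum_o(p_0+o)$ is nonnegative. Write it as $\sum_os_oo$ with $s_o\ge0$, and choose $l\ge1$ with $\sum_os_o/l\le s$. Then
\[
\mu'=\Big(2s-\sum_o\frac{s_o}l\Big)p_0+s\sum_o(p_0+o)+\sum_o\frac{s_o}l(p_0+lo).
\]
Keep the tours with positive coefficients. Their span contains every directed cycle. By strong connectivity, it contains every signed circulation on this graph.

It remains to produce one customer of a given class from such circulations. Start with one basic trip serving that class. Balance the vehicles by a signed flow of empty trips on the $\alpha$-tree. Then balance the drivers by signed exchanges of self-drive trips for taxi trips on the $\beta$-tree. These exchanges change neither the vehicle flow nor the customers served. The driver part and the self-drive part are now both circulations.
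\end{proof}

Fix a linear map $\Theta$ with $\sum_p(\Theta d)_pJp=d$ for all $d$. Fix paths $p^{\rightarrow}$ from the depot to the lot and $p^{\leftarrow}$ back, both made of basic self-drive trips. Let $\bar T$ bound the durations of these two paths and of all tours in $\cP$.

Let $\cP_1$ be the set of tours that use a scarce unit: those with a driver in case (R), and all tours in case (V). Basic trips have no waste, and potentials telescope along a walk. Hence
\begin{equation}\label{eq:tourtime}
\omega\cdot Jp=T_p\mathbf 1\{p\in\cP_1\},\qquad
w\cdot Jp^{\rightarrow}=\Delta,\qquad w\cdot Jp^{\leftarrow}=-\Delta .
\end{equation}

\subsection{A clock that can stop}

Set $B=\delta m$ and $L=\delta^4m/\gamma$. By \eqref{eq:scales},
\begin{equation}\label{eq:L}
\delta^{-4}\le L\le B,\qquad \gamma L=\delta^4m,\qquad NL=\delta^4m^2 .
\end{equation}
All departures are scheduled in \emph{plan time}, which is divided into periods of length $L$. Within a period, count real time $t$ and arrivals $A(t)$ from its start, and define
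\[
P(t)=\max_k\sup_{s\le t}\frac{(-\tilde A_k(s)-B)^+}{N\lambda_k}.
\]
The plan clock reads $t-P(t)$, and the period ends when this reading reaches $L$. The function $P$ is nondecreasing and $1$-Lipschitz. Plan time therefore never runs backward or faster than real time. By construction,
\begin{equation}\label{eq:clock}
A_k(t)-N\lambda_k\big(t-P(t)\big)\ge-B\qquad\text{for all }k .
\end{equation}

Let $P$ be the total pause in a period, so that its real length is $L+P$. Put
\[
\Xi=\sup_{t\le L+P}|\tilde A(t)|,\qquad \xi=A(L+P)-N\lambda L=\tilde A(L+P)+N\lambda P .
\]
Each coordinate of $\xi$ is at least $-B$.

\begin{lemma}[Pauses are short]\label{lem:pause}
A period ends almost surely, and
\[
\E\,\Xi^4+\E|\xi|^4\le C\delta^8m^4,\qquad \E[NP]\le C\delta^5m,\qquad \E[(NP)^2]\le C\delta^6m^2 .
\]
\end{lemma}

\begin{proof}
We have $NP\le C(\Xi-B)^+$. The Burkholder--Davis--Gundy inequality bounds the fourth moment of the supremum of a martingale by a constant times the second moment of its quadratic variation. The quadratic variation of $\tilde A_k$ is $A_k$, which is at most $C(NL+\Xi)$ during the period. Thus
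\[
\E\,\Xi^4\le C\big((NL)^2+\E\,\Xi^2\big).
\]
Apply this argument first to the period truncated at a fixed time, where all moments are finite, and then remove the truncation. Since $NL\ge1$, we get $\E\,\Xi^4\le C(NL)^2$. In particular, the pause is finite. The remaining bounds follow from $|\xi|\le C\Xi$ and $((\Xi-B)^+)^s\le\Xi^4/B^{4-s}$ for $s=1,2$.
\end{proof}

The clock depends only on the arrivals. By the strong Markov property, the triples $(\xi_l,P_l,\Xi_l)$ of periods $l=1,2,\dots$ are identically distributed, and each is independent of everything before its period.

\subsection{The policy}

\textbf{Targets:} Put $z_*=\bar z$ in case (R) and $z_*=0$ in case (V). Let $\mathbf e_+$ and $\mathbf e_-$ be the unit vectors of classes with the largest and smallest $\omega_k$. The reserve will contain $x'$ vehicles, with $x'=0$ in case (V). For a workload $z\ge z_*$, the target queue and the target number of reserve vehicles at the lot are
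\[
\hat c(z)=\frac{(z-H)^+}{\omega_+}\mathbf e_++\frac{z^-}{\omega_-}\mathbf e_-,\qquad
\hat v(z)=\min\big(\lfloor z^+/\Delta\rfloor,x'\big).
\]
Note that $|\hat c(z)|=h(z)$.

\textbf{Reviews:} We use constants $C_1,C_2,C_3$, to be chosen in that order. The first period starts as soon as $c\ge C_3B\mathbf 1+\hat c(z_*)$. Let $b_0\ge0$ be the excess at that time. The starting time and $b_0$ have finite moments of all orders.

Put $Z_0=z_*$ and $\gamma'=(1-C_2\delta)\gamma$. At the end of period $l$, compute
\begin{align*}
\zeta_l&=\min(b_{l-1}+\xi_l,\ B\mathbf 1), & b_l&=b_{l-1}+\xi_l-\zeta_l,\\
Z_l&=\max(z_*,\ Z_{l-1}+\omega\cdot\zeta_l-\gamma'L), & d_l&=\zeta_l-\hat c(Z_l)+\hat c(Z_{l-1}),\\
s_l&=\hat v(Z_l)-\hat v(Z_{l-1}), & \theta_l&=\Theta\big(d_l-s_l^+Jp^{\rightarrow}-s_l^-Jp^{\leftarrow}\big).
\end{align*}
The minimum is taken coordinatewise, and $d_0,s_0,\theta_0$ are zero. Here $\zeta_l$ is the fluctuation handled now, $b_l\ge0$ is the part postponed, and $d_l$ is the extra service planned for the next period.

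Each coordinate of $\zeta_l$ lies in $[-B,B]$, so $|Z_l-Z_{l-1}|\le CB$. Hence
\[
|d_l|+|s_l|+|\theta_l|\le C_1B
\]
for a constant $C_1$ that does not depend on $x'\ge0$, on $\gamma'\in[0,\gamma]$, or on $C_3$.

\textbf{Timetable:} Let $K=\lceil\bar T(C_1B+1)/L\rceil$. This is within constant factors of $\gamma\delta^{-3}$, so $\gamma\le K\le C\delta\sqrt N$. Put
\[
n_p=\lfloor N\nu_pT_p\rfloor-K\ge1,\qquad K_p=N\nu_pT_p-n_p\in[K,2K].
\]
Assign $n_p$ vehicles to tour $p$, each with a driver if the tour needs one. They repeat the tour forever, equally spaced in plan time. Each is initially placed at the origin of its first departure at a nonnegative plan time. Every leg of $p$ then has $n_pt/T_p+O(1)$ departures by plan time $t$.

\textbf{Flexible pools and reserve:} The number of scarce units not on the timetable is the integer
\[
K^\sharp=\gamma+\sum_{p\in\cP_1}K_p=O(K).
\]
Form a first pool of $K^\sharp$ vehicle--driver pairs at the depot. It runs the tours in $\cP_1$.

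In case (V) there are enough drivers for this pool, since $y\ge\gamma\delta^{-4}\ge K^\sharp$. A driver waits at the depot whenever the paired vehicle is on a self-drive tour.

In case (R), form a second pool of $6|\cP|K$ vehicles at the depot for the self-drive tours. The remaining vehicles are the reserve, so
\[
x'=x+\sum_{p\in\cP}K_p-K^\sharp-6|\cP|K\in[x-CK,\ x].
\]
This is nonnegative because $K\le C\delta x$. The reserve starts at the depot, in agreement with $\hat v(Z_0)=0$.

In both cases, the definitions now give
\begin{equation}\label{eq:target}
\omega\cdot\hat c(z)+\Delta\hat v(z)=z+O(K),\qquad z\ge z_* .
\end{equation}

\textbf{Work in period $l+1$:} At the start of the period, $s_l^+$ reserve vehicles set out along $p^{\rightarrow}$, and $s_l^-$ set out along $p^{\leftarrow}$. The pools run tour $p$ exactly
\[
E_{p,l}=\Big\lfloor\frac{(l+1)K_pL}{T_p}+\sum_{i\le l}\theta_{i,p}\Big\rfloor-\Big\lfloor\frac{lK_pL}{T_p}+\sum_{i<l}\theta_{i,p}\Big\rfloor
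\]
times. Each pool lists its tours in any order. In plan time, a member starts the next tour on the list as soon as it is free. Every departure takes place when the plan clock first reaches its scheduled time. These rules are nonanticipating.

\subsection{Feasibility and cost}

\begin{lemma}[Feasibility]\label{lem:feas}
For suitable $C_2$ and $C_3$, every scheduled departure finds the vehicle, driver and customer that it needs. During period $l+1$,
\begin{equation}\label{eq:queue}
|c|\le h(Z_l)+|b_l|+C(B+\Xi_{l+1}).
\end{equation}
\end{lemma}

\begin{proof}
We have $|E_{p,l}-K_pL/T_p-\theta_{l,p}|<1$. The choice of $K$ therefore gives $0\le T_pE_{p,l}\le3KL$.

Suppose the tours of a pool have total duration at most $L-\bar T$ times the size of the pool. All members are busy until the last tour starts. That tour therefore starts by time $L-\bar T$, and all members are back by time $L$. The second pool satisfies this condition because $L\ge2\bar T$. For the first pool, \eqref{eq:tourtime} and \eqref{eq:target} give
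\begin{align*}
\sum_{p\in\cP_1}T_pE_{p,l}
&=(K^\sharp-\gamma)L+\omega\cdot d_l-\Delta s_l+O(1)\\
&=(K^\sharp-\gamma)L+\omega\cdot\zeta_l-(Z_l-Z_{l-1})+O(K)\\
&\le K^\sharp L-C_2\delta\gamma L+O(K).
\end{align*}
The implied constants do not depend on $C_2$, and $K\le C\delta\gamma L$ by \eqref{eq:L}. A large $C_2$ makes the total at most $K^\sharp(L-\bar T)$.

Reserve movements also finish within the period, and $0\le\hat v\le x'$. So every vehicle and driver has a consistent itinerary in plan time. Pauses only lengthen the real intervals between its departures.

It remains to check the customers. Consider plan time $lL+t'$, where $0\le t'\le L$. The timetable and the completed periods schedule
\[
N\lambda lL+\sum_{i<l}d_i+t'\sum_p\frac{n_p}{T_p}Jp+O(1)
\]
customer departures. The pools and the reserve add $O(KL+B)=O(B)$ in the current period. The total is therefore $N\lambda(lL+t')+\sum_{i\le l}d_i+O(B)$. Also,
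\[
\sum_{i=1}^l(\xi_i-d_i)=b_l-b_0+\hat c(Z_l)-\hat c(z_*).
\]
At local real time $t$ in period $l+1$, arrivals minus scheduled departures thus equal
\[
C_3B\mathbf 1+\hat c(Z_l)+b_l+\big[A(t)-N\lambda(t-P(t))\big]+O(B),
\]
with an implied constant independent of $C_3$. By \eqref{eq:clock}, a large $C_3$ makes every coordinate nonnegative. The bracket has norm at most $C\Xi_{l+1}$, which gives \eqref{eq:queue}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We bound the terms of \eqref{eq:queue} in turn.

\emph{The postponed customers.} By optional stopping, $\E\xi=N\lambda\E P=O(\delta^5m)$. Fix a class $k$, and let $\Sigma_l=\sum_{i=1}^l(\xi_{i,k}-B)$. The increments of this random walk have mean at most $-B/2$. The fourth moment of the centered sum is at most $Cl^2\delta^8m^4$. Hence
\[
\E\Sigma_l^+\le Cl^2\delta^8m^4/(lB)^3=C\delta^5m/l .
\]
Spitzer's identity~\cite{S} states that $\E\max_{0\le i\le l}\Sigma_i=\sum_{i=1}^l\E\Sigma_i^+/i$, so this maximum has mean at most $C\delta^5m$.

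The recursion $b_{l,k}=(b_{l-1,k}+\xi_{l,k}-B)^+$ gives
\[
b_{l,k}\le(b_{0,k}+\Sigma_l)^++\max_{0\le i\le l}(\Sigma_l-\Sigma_i).
\]
The mean of the first term tends to zero, and the second term has the law of the maximum above. Therefore
\begin{equation}\label{eq:back}
\limsup_{l\to\infty}\E|b_l|\le C\delta^5m .
\end{equation}

\emph{The planned workload.} Let $\hat Z_l=Z_l+\omega\cdot b_l$ and $U_l=\omega\cdot\xi_l-\gamma'L$. Then
\[
\hat Z_l=\hat Z_{l-1}+U_l+I_l ,
\]
where $0\le I_l\le CB$, and $I_l>0$ only if $Z_l=z_*$. The variable $U_l$ is independent of $\hat Z_{l-1}$. It differs from the stopped martingale $\omega\cdot\tilde A(L+P)$ by a term of $L^2$ norm $O(\delta^3m)$. That martingale has second moment $\sigma^2N(L+\E P)$. Lemma~\ref{lem:pause} and \eqref{eq:L} thus give
\[
\ell:=-\E U_l=\delta^4m(1+O(\delta)),\qquad
\tfrac12\E U_l^2=m_0\ell(1+O(\delta)),\qquad \E|U_l|^3\le C\delta^6m^3 .
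\]

In case (R), take $F$ from Lemma~\ref{lem:test}. In case (V), take $F(z)=z/u_+$. In both cases $|F'|\le C$, $\operatorname{Lip}(F')\le C/m$, and $F(z)\le C(z-z_*)^+$. The function $F-m_0F'$ is $C$-Lipschitz and equals $h-q$ on $[z_*,\infty)$.

Let $g(z)=\int_{z_*}^zF\ge0$. If $I_l>0$, then $\hat Z_l\le z_*+C|b_l|$. So in all cases
\[
g(\hat Z_l)-g(\hat Z_l-I_l)\le CB|b_l| .
\]
Taylor's formula for the increment $U_l$ now yields
\begin{align*}
\E g(\hat Z_l)-\E g(\hat Z_{l-1})
&\le-\ell\,\E\big[(F-m_0F')(\hat Z_{l-1})\big]+C\delta m\ell+C\delta^6m^2+CB\,\E|b_l|\\
&\le-\ell\,\E\big[h(Z_{l-1})-q-C\delta m-C|b_{l-1}|\big]+CB\,\E|b_l| .
\end{align*}
All these expectations are finite. Sum over $l$, and use $g\ge0$ and \eqref{eq:back}. Since $B\delta^5m/\ell=O(\delta^2m)$, we obtain
\begin{equation}\label{eq:Zcost}
\limsup_{l\to\infty}\frac1l\sum_{i<l}\E h(Z_i)\le q+C\delta m .
\end{equation}

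\emph{The time average.} We have $\E P\le C\delta L$ and $\E[(L+P)\Xi]\le L\E\Xi+C\E\Xi^2/N\le CLB$. By \eqref{eq:queue} and independence, the expected integral of $|c|$ over period $l+1$ is at most
\[
(1+C\delta)L\,\big(\E h(Z_l)+\E|b_l|+CB\big).
\]
The initial waiting phase has finite expected cost. Together with the first $\lceil t/L\rceil$ periods, it covers $[0,t]$. By \eqref{eq:back} and \eqref{eq:Zcost}, the cost is at most $(1+C\delta)(q+C\delta m)\le q+C\delta m$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Sizing the Fleet and the Crew}\label{sec:size}

We now apply the theorem to the design questions raised in the introduction. Assumption~\ref{as} remains in force.

Consider first two stations, with travel time $T$ in each direction, $f\equiv1$, and $\lambda_{12}>\lambda_{21}>0$. Here $\Delta=w_+=w_-=2T$ and $\sigma_w^2=4T^2\Lambda$. For $1\le y=o(\min(x,\sqrt N))$, the optimal mean waiting time is
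\[
\frac Ty\Big(\ln\big(1+e^{-xy/(N\Lambda T)}\big)+o(1)\Big).
\]
The product $xy$ is measured against $N\Lambda T$, the mean number of customers on the road.

For a general network and $\vartheta\ge0$, define
\[
\Psi_\vartheta(y)=\frac{\sigma_w^2}{2\Lambda w_-y}\ln\Big(1+\frac{w_-}{w_+}e^{-2\Delta\vartheta y/\sigma_w^2}\Big).
\]
This function is continuous and strictly decreasing from $\infty$ to $0$ on $(0,\infty)$.

\begin{corollary}[The minimum crew]
Let $N\to\infty$ with $x\to\infty$ and $x/N\to\vartheta\in[0,\infty)$. Fix $0<\bar t<\Psi_\vartheta(2)$, and let $y^\circ$ solve $\Psi_\vartheta(y^\circ)=\bar t$. The smallest crew $R_N$ whose optimal mean waiting time is at most $\bar t$ satisfies
\[
NR_0+y^\circ-o(1)\le R_N\le NR_0+y^\circ+1+o(1).
\]
\end{corollary}

\begin{proof}
By part (R) of the theorem, $Q/(N\Lambda)-\Psi_\vartheta(y)\to0$ uniformly for $y$ in compact subsets of $[1,\infty)$. Fix $0<s<y^\circ-2$. For large $N$, the crew with $y\in[y^\circ+s,y^\circ+s+1)$ meets the target. The crew with $y\in(y^\circ-s-1,y^\circ-s]$ does not, and by monotonicity neither does any smaller crew. Now let $s\to0$.
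\end{proof}

If $\vartheta=0$, then $y^\circ$ is proportional to $1/\bar t$. If $\vartheta>0$, then
\[
y^\circ\sim\frac{\sigma_w^2}{2\Delta\vartheta}\ln\frac1{\bar t}\qquad\text{as }\bar t\to0 .
\]
Under a tight waiting-time target, the fleet and the crew therefore cannot both be minimized at once.

\begin{corollary}[Human versus autonomous rebalancing]
Let $N\to\infty$ with $x,y\ge1$.
\begin{enumerate}
\item If $x=o(\min(y,\sqrt N))$, then $\Qa(V)/Q(V,R)\to1$.
\item If $y=o(\min(x,\sqrt N))$ and $xy=O(N)$, then $\Qa(V)/Q(V,R)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is part (V). For the second, part (R) shows that $Q(V,R)$ is of order $N/y$. Remove autonomous vehicles until the number $\tilde x$ of spare ones is within one of $(y\min(x,\sqrt N))^{1/2}$. Part (V), applied with a sufficiently large crew, gives $\Qa(V)\le CN/\tilde x=o(N/y)$.
\end{proof}

When $x$ and $y$ are comparable, we obtain the order of the optimum but not its constant.

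\begin{corollary}[The scarcer resource sets the order]
There is a constant $C$ such that, if $C\le\min(x,y)\le\sqrt N/C$ and $xy\le N$, then
\[
\frac{N}{C\min(x,y)}\le Q(V,R)\le\frac{CN}{\min(x,y)} .
\]
\end{corollary}

\begin{proof}
Let $s=\min(x,y)$, and assume without loss of generality that $\varepsilon_0\le1$. For the upper bound, remove drivers until the number of spare ones lies in $[\varepsilon_0s/2,\varepsilon_0s]$, and apply (R).

For the lower bound, if $x\le y$, add drivers until at least $\sqrt N$ are spare, and apply (V). If $y<x$, add vehicles until the number of spare ones lies in $[N/y,N/y+1]$, and apply (R), whose exponent is then bounded. In both cases $\varepsilon\le1/C$. For large $C$, the error is at most half of the main term.
\end{proof}

\section{Conclusions}\label{sec:conc}

We determined the optimal waiting time in a stochastic MOD system with rebalancing drivers. The result assumes Poisson arrivals, deterministic travel times and unique nondegenerate fluid solutions. It applies when one kind of spare capacity is small compared with both the other kind and $\sqrt N$. If drivers are scarce, parked vehicles store their work, and the benefit is governed by $xy/N$. If vehicles are scarce, human drivers match autonomous operation to leading order.

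Several questions remain open. We have not found the exact constant when $x$ and $y$ are comparable, or when the smaller of them is of order $\sqrt N$. When $xy/N$ is very large, the error term in part (R) dominates the main term, and the true order of the waiting time is not determined. Random travel times and rides shared by several drivers would require a different policy, because our timetable relies on exact durations and on a vehicle for each driver. It would also be useful to know what replaces the product law under periodic demand.

\end{document}
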